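\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{amsthm,mathrsfs,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\LL}{\mathscr{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Universal Bulk Trajectories for the Generalized Dyson Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the $N\times N$ matrix $A+UB(t)U^*$, where $A$ and the smooth path $B(t)$ are deterministic and bounded, and $U$ is one Haar orthogonal or unitary matrix. Bousseyroux and Bouchaud argued that its eigenvalues are driven by a many-body force built from free cumulants, up to an unspecified error $o(1)$. We determine this error, as a random process, in the regular bulk of the spectrum. We assume that the spectra converge, that the limiting spectrum of $A$ has at least three points, and that $\dot B$ stays away from the scalar matrices. In the frame carried by the continuum force, and after an explicit rescaling, $N^\varepsilon$ consecutive trajectories can be coupled to those of a pencil of two independent Gaussian matrices. The error is $N^{-1-\varepsilon}$ and the coupling lasts for a time $N^{-1/2+\varepsilon}$. This proves the Simons--Altshuler universality of level dynamics for these free sums.
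\end{abstract}

\maketitle

When two large self-adjoint matrices are put in generic relative position by a random rotation, the density of states of their sum is the free convolution of their densities \cite{Voi}. If one of the two matrices depends on a parameter $t$, every eigenvalue of the sum traces a curve, and one would like to know the law of these curves. The classical example is due to Dyson \cite{Dyson}: adding a matrix Brownian motion makes the eigenvalues diffuse and repel each other in pairs.

For a general path $B(t)$, free from $A$, Bousseyroux and Bouchaud \cite{BB} obtained the equation of motion
\begin{equation}\label{BB}
\dot\lambda_i=F(\lambda_i,t)+o(1),\qquad F=\sum_{k\ge1}\dot\kappa_k\,\mathfrak h_{k-1},
\end{equation}
written here with the large-$N$ form of their force. The $\kappa_k$ are the free cumulants of $B(t)$, and $\mathfrak h_{k-1}$ is a $k$-body Hilbert transform of the density. Their derivation goes through the continuity equation for the limiting density. It therefore does not resolve the level spacing $1/N$, and does not tell how neighbouring levels move relative to each other.

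Much is known at one fixed time. Bao, Erd\H{o}s and Schnelli \cite{BES1,BES2} proved the local law for free sums down to the scale $N^{-1+\varepsilon}$. Che and Landon \cite{CL} proved, under further assumptions, that the bulk statistics are those of the Gaussian ensembles. Mesoscopic fluctuations were computed in \cite{BSX}. For deformed Wigner matrices, the matrix elements that give instantaneous level velocities are known to concentrate and to be asymptotically Gaussian \cite{CEHK}; see \cite{EHR} for their size in more general mean-field models. These results do not give the joint law of the spectrum at several times. Simons and Altshuler \cite{SA} predicted that, in a chaotic system, this joint law is universal once energy is measured in level spacings and time is normalized by the variance of the velocities.

The purpose of this paper is to prove that prediction for free sums, and so to identify the term $o(1)$ in Eq.~\eqref{BB}. Let $\beta=1$ for real symmetric matrices and $U$ Haar orthogonal, and $\beta=2$ for Hermitian matrices and $U$ Haar unitary. Write $\tau=N^{-1}\tr$. Let $\lambda_1(t)\le\dots\le\lambda_N(t)$ be the eigenvalues of
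\begin{equation}
M(t)=A+UB(t)U^*,\qquad |t|\le1,
\end{equation}
where $A$ and $B(t)$ are deterministic. The origin of time is placed at the instant of observation. We follow the levels near a label $i=i(N)$, under four assumptions.
\begin{itemize}
\item[(H1)] $\|A\|$ and $\|\partial_t^kB(t)\|$, $0\le k\le3$, are bounded uniformly in $N$ and $t$.
\item[(H2)] The spectral distributions of $A$ and $B(0)$ converge weakly to $\mu_1$ and $\mu_2$, whose supports contain at least three and two points, respectively.
\item[(H3)] $i/N\to\mu_1\boxplus\mu_2((-\infty,E_0])$, where $E_0$ is in the regular bulk \cite{BES2}, the open set on which $\mu_1\boxplus\mu_2$ has a positive and finite density.
\item[(H4)] $\liminf_N\,[\tau(\dot B(0)^2)-\tau(\dot B(0))^2]>0$.
\end{itemize}

Three local parameters enter the answer. For $x$ near $E_0$ and small $t$, let $\omega_1,\omega_2$ be the subordination functions \cite{Biane}. They lie in the upper half-plane and, with $R_1=(\omega_1-A)^{-1}$ and $R_2=(\omega_2-B(t))^{-1}$, they solve
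\begin{equation}\label{sub}
\tau(R_1)=\tau(R_2)=\frac1{\omega_1+\omega_2-x}=:g .
\end{equation}
The density is $\rho=-\im g/\pi$. For $k=1,2$ put
\begin{equation}\label{SX}
\Sigma_k=\frac{R_kR_k^*}{\tau(R_kR_k^*)},\quad
X_k=\sqrt{\frac{\im\omega_k}{\im\omega_{3-k}}}\Big(\frac{R_k}{g}-1\Big),
\end{equation}
and $\theta_k=\tau(X_k^2)$. The force $F$ and the velocity variance $\V$ are
\begin{align}
F&=\tau(\Sigma_2\dot B),\qquad O:=\dot B-F,\label{force}\\
\V&=\tau(\Sigma_2O\Sigma_2O)+2\re\frac{\theta_1\,\tau(X_2\Sigma_2O)^2}{1-\theta_1\theta_2}.\label{var}
\end{align}
In SI-1 we explain that Eq.~\eqref{force} resums the series in Eq.~\eqref{BB}, and we show that $\V$ is bounded away from zero. For semicircular $A$, Eq.~\eqref{var} reduces to the variance found in \cite{CEHK}.

Let $E$ be a median of $\lambda_i(0)$, and evaluate $\rho$ and $\V$ at $(x,t)=(E,0)$. Let $\gamma$ solve the error-free equation $\dot\gamma=F(\gamma,t)$, $\gamma(0)=\lambda_i(0)$. The motion that Eq.~\eqref{BB} leaves undetermined is
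\begin{equation}\label{xj}
x_j(s)=N\rho\,\big[\lambda_{i+j}(t)-\gamma(t)\big],\qquad t=\frac{s}{\rho\sqrt{N\V}} .
\end{equation}
We call a self-adjoint matrix $Z$ \emph{standard Gaussian} if its density is proportional to $e^{-\beta\tr Z^2/4}$. Let $\sqrt NH_0$ and $\sqrt NH_1$ be independent standard Gaussian matrices of size $N$. With $i_0=\lceil N/2\rceil$, the reference trajectories are
\begin{equation}\label{yj}
y_j(s)=\frac N\pi\Big[\lambda_{i_0+j}\Big(H_0+\frac{\pi s}{\sqrt N}H_1\Big)-\lambda_{i_0}(H_0)\Big].
\end{equation}

\begin{theorem}\label{main}
There is an absolute constant $\varepsilon>0$ with the following property. Under (H1)--(H4), for $\beta=1$ or $2$, one can couple $U$ with $(H_0,H_1)$ so that, with probability tending to one,
\begin{equation}
\max_{|j|\le N^\varepsilon}\ \sup_{|s|\le N^\varepsilon}|x_j(s)-y_j(s)|\le N^{-\varepsilon}.
\end{equation}
\end{theorem}

Thus $A$ and $B(t)$, with all the many-body forces they generate, affect the local motion only through the drift $\gamma$ and the units $\rho$ and $\V$. When $F$ is of order one, each level travels more than $\sqrt N$ spacings in the time considered, and the theorem follows it to a vanishing fraction of one spacing.

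The reference curves are smooth: they solve the Hamiltonian equations of Pechukas and Yukawa \cite{PY} with Gaussian initial data. For one fixed $s$, however, the pair $(y(0),y(s))$ is obtained by running the ordinary two-body Dyson Brownian motion for a time $\pi^2s^2/N$. Theorem \ref{main} therefore also justifies, for free sums, the description of two-time statistics by a Brownian motion with a quadratic clock \cite{Been}.

The main step is a reduction to a small effective Hamiltonian. We say that an event holds \emph{with overwhelming probability} if it fails with probability $O(N^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^aY$ with overwhelming probability for every $a>0$. The eigenvalues of a matrix of size $2n+1$ are denoted by $\eig_{-n}\le\dots\le\eig_n$.

\begin{theorem}\label{eff}
Assume (H1)--(H4). Let $\delta>0$ be smaller than a suitable absolute constant, and put $K=N^\delta$, $n=\lfloor K^{50}\rfloor$ and $d=(x_j(0))_{|j|\le n}$. There are a deterministic number $b_N$ and, on an extended probability space, a standard Gaussian matrix $Z$ of size $2n+1$, independent of $d$, such that with probability tending to one
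\begin{equation}\label{effeq}
x_j(s)=\eig_j\big(\diag d+sZ\big)+b_Ns^2+O(K^{-1/2})
\end{equation}
for all $|j|\le K$ and $|s|\le K$. Moreover, $\max_j|d_j-j|\prec1$ and $x_0(K)\prec K$.
\end{theorem}

No randomness is added to $M(t)$ as time passes, so the matrix $Z$ has to be extracted from $U$. This is done in the Supplementary Information. We first bound the matrix elements of $\dot B$ in a spectral window (SI-2). We then show that the distant levels produce only a common deterministic acceleration (SI-3), and that the block of $\dot B$ inside the window is Gaussian and independent of the levels (SI-4). The pieces are assembled in SI-5. The first and third are auxiliary fixed-time statements, of the kind proved for deformed Wigner matrices in \cite{CEHK}.

To deduce Theorem \ref{main} we also need the relaxation of ordinary Dyson Brownian motion, due to Landon, Sosoe and Yau \cite{LSY}, in the following special case.

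\smallskip
\noindent(R) \emph{There is $c_0>0$ such that the following holds. Let $d$ be deterministic with $\max_{|j|\le n}|d_j-j|\le n^{o(1)}$, and let $s^2$ be of order $n^{1/25}$. Then $\diag d+sZ$ can be coupled with $\pi^{-1}\sqrt{2n+1}\,Z'$, where $Z'$ is standard Gaussian, so that with probability tending to one the differences $\eig_j-\eig_0$ of the two matrices agree within $n^{-c_0}$ for all $|j|\le n^{c_0}$.}
\smallskip

Indeed, after division by $2n+1$ these initial data are regular in the sense of \cite{LSY}, and the evolved density at the centre is $1+O(n^{-c})$. Theorem 3.1 and Proposition 3.2 of \cite{LSY} express the difference of the two $j$-th eigenvalues, up to a common shift and an error $n^{-c}$, as an average of $O_\prec(1)$ discrepancies against a kernel that is smooth on the scale of a positive power of $n$. Subtracting the formulas for $j$ and $0$ gives (R).

\begin{proof}[Proof of Theorem \ref{main}]
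The Gaussian pencil is itself a free sum. Write $H_0=(H'+H'')/\sqrt2$ with independent copies $H',H''$, and take $A=H'/\sqrt2$ and $B(t)=H''/\sqrt2+tH_1$. Conjugating $B(t)$ by $U$ does not change the law. Given typical values of the three Gaussian matrices, (H1)--(H4) hold with $i=i_0$, and $E\prec1/N$ by rigidity \cite{EYY}. The traces in Eqs.~\eqref{sub}--\eqref{var} involve only resolvents at distance of order one from the real axis. They are therefore within $O_\prec(1/N)$ of their semicircular values, which give
\[
\rho=\frac1\pi,\qquad \V=1,\qquad F(x,t)=\frac{xt}{1+t^2}.
\]
For this model $x_j(s)$ and $y_j(s)$ thus differ by less than $N^{-1/4}$ in the range considered. It remains to couple any two models satisfying (H1)--(H4). We mark the second one with a prime.

We first couple the initial positions. Apply Theorem \ref{eff} with the origin of time moved to $-cK/\sqrt N$, where $c$ is a small constant. The original origin then corresponds to a value $s\le K$ of order $K$, so $s^2$ is of order $n^{1/25}$. The density changes only by $O(K/\sqrt N)$. By Eq.~\eqref{effeq} and (R), the positions $x_j(0)$ can be coupled with the central eigenvalue differences of $\pi^{-1}\sqrt{2n+1}\,Z'$. The same holds for $x_j'(0)$. Gluing the two couplings gives $c_1>0$ such that, with probability tending to one,
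\[
|x_j(0)-x_j'(0)|\le N^{-c_1}\qquad(|j|\le N^{c_1}).
\]

Next apply Theorem \ref{eff} at time zero, with a smaller $\delta$ for which $n\le N^{c_1}$. In each model $Z$ is independent of $d$, so we may keep the coupling of the initial positions and use the same $Z$ for both. Weyl's inequality yields
\[
x_j(s)-x_j'(s)=(b_N-b_N')s^2+O(K^{-1/2})
\]
for $|j|,|s|\le K$. Taking $j=0$ and $s=K$, and using $x_0(K),x_0'(K)\prec K$, we find $|b_N-b_N'|\le K^{-1+o(1)}$. For $|s|\le K^{1/5}$ the right-hand side is then $O(K^{-1/2})$. The theorem follows with $\varepsilon=\delta/5$.
\end{proof}

To summarize, in the regular bulk the remainder in the generalized Dyson equation \eqref{BB} is a universal random motion on the scales $1/N$ in energy and $1/\sqrt N$ in time. Our results concern smooth paths and the continuum form of the force. They do not cover spectral edges, or the Poisson-driven and multiplicative models also discussed in \cite{BB}.

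\clearpage
\onecolumngrid

\section{Supplementary Information}

Constants $c,C>0$ may depend on the data in (H1)--(H4), but exponents written $n^C$ or $N^C$ are absolute. Unless stated otherwise, $B=B(0)$, $M=M(0)$, $G(z)=(z-M)^{-1}$, and the quantities in Eqs.~\eqref{sub}--\eqref{var} are taken at $(E,0)$. We denote by $P_r$ the spectral projection of $M$ on $[E-r,E+r]$. An estimate valid for every admissible sequence of matrices is uniform over families of such sequences, as one sees by choosing the worst member for each $N$. We use this without comment.

\subsection{SI-1: Subordination and local laws}

\emph{Quoted results.} Fix a compact interval $I$ in the regular bulk with $E_0$ in its interior. We use the following facts from \cite{BES1,BES2}; see Theorems 2.3 and 2.4, Lemmas 3.1 and 3.4 and Proposition 3.2 in the arXiv version of \cite{BES2}. For $z=x+\ii\eta$ with $x\in I$ and $0\le\eta\le1$, one has $c\le\im\omega_k(z)\le|\omega_k(z)|\le C$. If also $\eta\ge N^{-1+a}$ for a fixed $a>0$, then
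\begin{equation}\label{local}
\tau(G(z))-g(z)\prec\frac1{N\eta},\qquad
\sup_{I'\subset I}\Big|\#\{k:\lambda_k\in I'\}-N\int_{I'}\rho\Big|\prec1 ,
\end{equation}
where $I'$ runs over intervals. If $A$ and $B$ are diagonal, all entries of $G-R_1(z)$ and $U^*GU-R_2(z)$ are $O_\prec((N\eta)^{-1/2})$. In particular, if $v$ is a unit eigenvector with eigenvalue in $I$, the entries of $v$ and $U^*v$ are $O_\prec(N^{-1/2})$. For $\beta=2$, the diagonal entries of $U^*G$ are also $O_\prec((N\eta)^{-1/2})$.

\emph{An orthonormal pair.} Put $A_1=A$ and $A_2=E-B$, so that $M-E=A_1-UA_2U^*$. Define the affine functions
\[
e_1(x)=\sqrt{\frac{|\im g|}{\im\omega_1}}\,(\omega_1-x),\qquad
e_2(x)=\sqrt{\frac{|\im g|}{\im\omega_2}}\,(\omega_2-E+x).
\]
We have $\tau(R_kR_k^*)=|\im g|/\im\omega_k$ and $|\im g|/|g|^2=\im\omega_1+\im\omega_2$. Hence
\begin{equation}\label{ortho}
\Sigma_k=|e_k(A_k)|^{-2},\quad X_1=\frac{e_2}{e_1}(A_1),\quad X_2=\frac{e_1}{e_2}(A_2),\quad \tau(X_k)=0,\quad \tau(|X_k|^2)=1 .
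\end{equation}
(Centred variables of this type appear in Haagerup's proof of the additivity of the R-transform \cite{Haa}.) So $(e_1,e_2)$ is orthonormal for each of the two probability measures $f\mapsto\tau(\Sigma_kf(A_k))$. These measures consequently have the same mean $a_*$ and variance $\sigma_*^2$. Since $c\le\Sigma_k\le C$, we have $c\le\sigma_*\le C$.

Clearly $|\theta_2|\le1$. The function $e_2/e_1$ maps the real line injectively into a circle, and a circle meets a line through the origin in at most two points. By (H2) and compactness,
\begin{equation}\label{theta}
|\theta_1|\le1-c .
\end{equation}
The Jacobian of the system $1/\tau(R_k)-\omega_1-\omega_2+z=0$ with respect to $(\omega_1,\omega_2)$ is $\theta_1\theta_2-1$. By the implicit function theorem, and uniqueness of the solution for $\im z>0$, the $\omega_k$ and $F$ have bounded derivatives up to second order near $(E,0)$. For the same reason the $\omega_k$ change by $O(1/N)$ under bounded perturbations of bounded rank, and under compressions of bounded codimension.

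\emph{The variance.} Put $T=\Sigma_2^{1/2}O\Sigma_2^{1/2}$ and
\begin{equation}\label{alpha}
\alpha_1=\frac{\tau(X_2T)}{1-\theta_1\theta_2},\qquad \alpha_2=\theta_1\alpha_1,\qquad\text{so that}\quad \alpha_1=\tau\big(X_2(T+\alpha_2X_2)\big).
\end{equation}
Let $q^2=\tau(|T+\alpha_2X_2|^2)$. Expanding gives $q^2=\V+|\alpha_2|^2$, and Cauchy--Schwarz gives $|\alpha_1|\le q$. Hence $\tau(T^2)\le4q^2$ and $\V\ge(1-|\theta_1|^2)q^2\ge c\,\tau(O^2)$. This is bounded below by (H4).

\emph{The force.} This paragraph only relates our notation to that of \cite{BB}. Let $k(\omega)=\tau(\dot B(\omega-B)^{-1})$, so that $F=\im k(\omega_2)/\im g$. For small $g$, the equation $\tau((\omega-B)^{-1})=g$ is solved by $\omega=1/g+\sum_l\kappa_lg^{l-1}$. Differentiating it in $g$ and in $t$ gives $\partial_gk(\omega)=\partial_t\omega$, hence $k(\omega)=\sum_l\dot\kappa_lg^l/l$. On the other hand, the continuum form of Lemma 1 of \cite{BB} is $\int\rho(x)\mathfrak h_{l-1}(x)(z-x)^{-1}dx=g(z)^l/l$, which means $\mathfrak h_{l-1}=\im g^l/(l\im g)$. So Eq.~\eqref{force} is the series \eqref{BB}, summed by analytic continuation.

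\emph{Rigidity.} For $x$ near $E_0$, write $1_{(-\infty,x]}$ as a fixed Lipschitz function plus a function of bounded variation supported in $I$. The linear statistic of the first is within $O_\prec(1)$ of its mean, by concentration of Haar measure \cite{MM}. The second is controlled by Eq.~\eqref{local}. The counting function is therefore within $O_\prec(1)$ of a deterministic function with derivative $N\rho(x)$. By (H3), $E\to E_0$, and
\begin{equation}\label{rigid}
\lambda_{i+j}=E+\frac{j}{N\rho}+O_\prec\Big(\frac1N\Big),\qquad |j|\le\sqrt N .
\end{equation}

\emph{An isotropic law.} Take $A$ and $B$ diagonal. We claim that all entries of $U^*G$ and $GU$ are $O_\prec((N\eta)^{-1/4})$. For $\beta=2$, apply the quoted diagonal bound after relabelling the eigenvalues of $B$, and then exchange the roles of $A$ and $B$. For $\beta=1$, let $G^+$ be the resolvent obtained by raising $B_{ll}$ by one. Since $G$ is symmetric,
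\[
(GU)_{kl}^2=(G^+_{kk}-G_{kk})\big(1-(U^*GU)_{ll}\big)\prec(N\eta)^{-1/2}.
\]
The law of $U$ is unchanged by multiplication on both sides by independent diagonal sign matrices. Khintchine's inequality for chaos of order two thus turns the entrywise bounds into
\begin{equation}\label{iso}
\big\langle f_1+Uf_2,\,G(z)(f_1'+Uf_2')\big\rangle=\sum_{k=1,2}\langle f_k,R_k(z)f_k'\rangle+O_\prec\big((N\eta)^{-1/4}\big)
\end{equation}
for deterministic bounded vectors $f_k,f_k'$.

\subsection{SI-2: Approximate eigenvectors}

A \emph{centred observable} is a matrix $T-\tau(\Sigma_1T)$ or $U(T-\tau(\Sigma_2T))U^*$, where $T$ is deterministic, bounded, and real if $\beta=1$. We test such matrices on a random approximate eigenvector whose law can be computed up to polynomial factors.

In Lemmas \ref{convex} and \ref{law} we normalize $a_*=0$ and $\sigma_*=1$. This amounts to replacing $A_k$ by $(A_k-a_*)/\sigma_*$ and $\eta$ by $\eta/\sigma_*$. Let $\dist$ be the hyperbolic distance in the upper half-plane. For $\zeta=a+\ii\sigma$ and a complex affine function $p$, set
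\[
\|p\|_\zeta^2=\frac{|p(a)|^2+\sigma^2|p'|^2}{\sigma},\qquad
J_k(\zeta)=\max_{p\ne0}\Big[\tau\big(\log|p(A_k)|^2\big)-\log\|p\|_\zeta^2\Big],\qquad J=J_1+J_2 .
\]
The norm $\|p\|_\ii$ is the Euclidean norm of the coefficients of $p$, and $(e_1,e_2)$ is orthonormal for it. Along a unit speed geodesic $\zeta(\ell)$ issued from $\ii$, one has $\|p\|_{\zeta(\ell)}=\|e^{-\ell L/2}p\|_\ii$, where $L$ is a real symmetric matrix with eigenvalues $\pm1$. Any point can be moved to $\ii$ by an affine change of variable. Hence $\log\|p\|_\zeta^2$ and $J_k$ are $1$-Lipschitz. Write $Le_1=he_1+h'e_2$ and $Le_2=\bar h'e_1-he_2$, with $h$ real and $h^2+|h'|^2=1$. Then
\begin{equation}\label{prod}
1\le\|e_1\|^2_{\zeta(\ell)}\|e_2\|^2_{\zeta(\ell)}=\cosh^2\ell-h^2\sinh^2\ell\le e^{\ell^2}.
\end{equation}
The next lemma rests on convexity along geodesics, as in the work of Kempf and Ness \cite{KN}.

\begin{lemma}\label{convex}
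One has $J_k(\ii)=\tau(\log|e_k(A_k)|^2)$, and $J(\zeta)\ge J(\ii)+c\min(\ell,\ell^2)$ with $\ell=\dist(\ii,\zeta)$.
\end{lemma}

\begin{proof}
The first claim is Jensen's inequality, since $\tau(|p(A_k)/e_k(A_k)|^2)=\|p\|_\ii^2$. Next,
\[
J_k(\zeta(\ell))=\max_{\|p\|_\ii=1}\tau\big(\log|(e^{\ell L/2}p)(A_k)|^2\big).
\]
For complex $\ell$ the right-hand side is continuous and subharmonic. It does not depend on $\im\ell$, because $e^{\ii yL}$ is unitary for real $y$. It is therefore convex in real $\ell$.

Choose $p=e_k$ and expand, using Eq.~\eqref{ortho}. The terms of first order are $h\ell$ and $-h\ell$, and we obtain
\[
J(\zeta(\ell))\ge J(\ii)+\frac{\ell^2}4\Big(2|h'|^2-\re(h'^2\theta_1)-\re(\bar h'^2\theta_2)\Big)-C\ell^3
\]
for small $\ell$. The eigenvectors of $L$ are real, while the root of $e_1$ lies in a compact subset of the upper half-plane. Hence $|h'|\ge c$. Equation \eqref{theta} now gives the bound for small $\ell$, and convexity extends it to all $\ell$.
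\end{proof}

Let $\mathbf g$ be a real or complex Gaussian vector with density proportional to $e^{-\beta\|\mathbf g\|^2/2}$. If $S$ is an invertible function of a self-adjoint matrix, the direction of $|S|^{-1}\mathbf g$ has density
\[
\phi_S(v)=|\det S|^\beta\,\|Sv\|^{-\beta N}
\]
with respect to the uniform probability on the unit sphere. Fix $a>0$ and $z=E+\ii\eta$ with $N^{-1+a}\le\eta\le1$. Put $\xi=|z-M|^{-1}\mathbf g$ and $v=\xi/\|\xi\|$, and let $\mathbb P_z$ be the law of $(U,v)$. With $w=U^*v$, write
\[
A_1v=a_1v+\sigma_1v',\qquad A_2w=a_2w+\sigma_2w',\qquad u=Uw',\qquad \zeta_k=a_k+\ii\sigma_k ,
\]
where $v'\perp v$ and $w'\perp w$ are unit vectors and $\sigma_k>0$ almost surely.

\begin{lemma}\label{law}
There is a probability law $\mathbb Q$ for $(U,v)$ with the following properties.

(a) For each $D$, one has $d\mathbb P_z/d\mathbb Q\le N^{C+D}$ on an event that depends only on $U$ and has Haar probability at least $1-N^{-D}$.

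(b) Under $\mathbb Q$, given $(v,w,u)$, the restriction of $U$ to $\{w,w'\}^\perp$ is a uniform isometry onto $\{v,u\}^\perp$.

(c) For a self-adjoint centred observable $\cT$ and $r>0$, one has $\mathbb Q(|\langle v,\cT v\rangle|>r)\le e^{CN\eta-cNr^2}$.
\end{lemma}

\begin{proof}
Let $\mathbb P_0$ be the law under which $U$ is Haar and $v$ is independent and uniform. Let $\mathcal Z_\pm=\E|\det(z-M)|^{\pm\beta}$ and define
\[
d\mathbb Q=\mathcal Z_-^{-1}\|(z-M)v\|^{-\beta N}d\mathbb P_0,\qquad\text{so that}\quad
\frac{d\mathbb P_z}{d\mathbb Q}=\mathcal Z_-|\det(z-M)|^\beta .
\]
The weight depends only on $(v,w,u)$, because
\begin{equation}\label{res}
\|(z-M)v\|^2=\eta^2+(a_1-a_2)^2+\|\sigma_1v'-\sigma_2u\|^2 .
\end{equation}
This proves (b).

Given $(v,w,u)$, we can realize $U$ as $U'U_0$. Here $U_0$ is an independent Haar matrix, and the isometry $U'$ sends $(U_0w,U_0w')$ to $(v,u)$ and differs from the identity by rank at most four. Then $M$ differs from $A+U_0BU_0^*$ by a bounded matrix of rank at most eight. This changes $|\det(z-M)|$ by a factor at most $(C/\eta)^8$. Consequently $1=\mathcal Z_-\E_{\mathbb Q}|\det(z-M)|^\beta\ge N^{-C}\mathcal Z_-\mathcal Z_+$, and Markov's inequality gives (a).

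For (c), define $\mathsf d\ge\dist(\zeta_1,\zeta_2)$ by $\cosh\mathsf d=\cosh\dist(\zeta_1,\zeta_2)+\eta^2/(2\sigma_1\sigma_2)$. Then Eq.~\eqref{res} equals $\sigma_1\sigma_2e^{-\mathsf d}\|e^{\mathsf d}v'-u\|^2$. Under $\mathbb P_0$ the vectors $v,w$ are independent and uniform. Given these, $u$ is uniform on the unit sphere of $v^\perp$, a space of real dimension $\beta(N-1)$. With $N'=\beta(N-1)-2$, Newton's theorem gives
\[
\E_u\|(z-M)v\|^{-N'}=(\sigma_1\sigma_2e^{\mathsf d})^{-N'/2}.
\]
Both $\|(z-M)v\|^2$ and $\sigma_1\sigma_2e^{\mathsf d}$ lie in $[\eta^2/2,C]$, so changing the exponent to $\beta N$ costs a polynomial factor. Thus the $\mathbb Q$-density of $(v,w)$ is proportional to a function
\begin{align}
\mathcal W&=N^{O(1)}e^{\beta NJ(\ii)/2}(\sigma_1\sigma_2e^{\mathsf d})^{-\beta N/2}\nonumber\\
&=N^{O(1)}\phi_{e_1(A_1)}(v)\,\phi_{e_2(A_2)}(w)\,\Big(\|e_1\|_{\zeta_1}^2\|e_2\|_{\zeta_2}^2e^{-\mathsf d}\Big)^{\beta N/2}.\label{W1}
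\end{align}
We used $\|p(A_1)v\|^2=\sigma_1\|p\|^2_{\zeta_1}$ and the analogous identity for $w$. Let $\ell=\max_k\dist(\ii,\zeta_k)$ and fix $0<r\le1$. We need three estimates.

First consider the region $\ell\ge r$. The Lipschitz property gives $J_1(\zeta_1)+J_2(\zeta_2)+\mathsf d\ge\max_kJ(\zeta_k)$. By Lemma \ref{convex},
\[
\mathcal W\le N^C\max_p\phi_{p(A_1)}(v)\,\max_p\phi_{p(A_2)}(w)\,e^{-cN\min(\ell,\ell^2)}.
\]
When $\zeta_1$ lies in a disc of radius $1/N$, the first maximum is at most $e^\beta$ times one probability density, namely the one that is optimal at the centre of the disc. The same holds for the second. A disc of radius $\ell$ is covered by $CN^2e^\ell$ such small discs. Summing over shells, we get $\iint_{\ell\ge r}\mathcal W\le N^Ce^{-cNr^2}$.

Second, in the region $\ell\le r$, Eqs.~\eqref{prod} and \eqref{W1} and the Lipschitz property give $\mathcal W\le N^Ce^{Nr^2}\phi_{e_1(A_1)}\phi_{e_2(A_2)}$. Under this product density, $v$ and $w$ are the directions of independent Gaussian vectors with covariances $\Sigma_1$ and $\Sigma_2$. By Bernstein's inequality, the event $|\langle v,\cT v\rangle|>r'$ then has probability at most $Ce^{-cNr'^2}$.

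Third, we bound the total mass from below. For $\xi_1=\Sigma_1^{1/2}\mathbf g$, the vector $(\langle\xi_1,A_1^l\xi_1\rangle)_{l=0,1,2}$ has the form $\sum_k|\mathbf g_k|^2\mathbf c_k$. The vectors $\mathbf c_k\in\mathbb R^3$ are bounded, and $\sum_k\mathbf c_k\mathbf c_k^\top\ge cN$ by (H2). Its characteristic function at $y$ is thus at most $(1+c|y|^2)^{-cN}$ in modulus, and Fourier inversion gives the local central limit theorem. It follows that $\zeta_1$ falls within $1/N$ of any prescribed point at distance $O(N^{-1/2})$ from $\ii$ with probability at least $N^{-C}$. By Chebyshev's inequality, $\zeta_2$ is such a point with probability at least $1/2$. On these events $\mathsf d\le C\eta$. Equations \eqref{prod} and \eqref{W1} give $\iint\mathcal W\ge N^{-C}e^{-CN\eta}$.

Combining the three estimates, with $r'$ a large constant multiple of $r$, proves (c).
\end{proof}

We pass from the random vector $v$ to all vectors of a window by a Gaussian shift. Fix $U$ with $\tr|z-M|^{-2}\le CN/\eta$; this holds with overwhelming probability by Eq.~\eqref{local}. For a self-adjoint matrix $S$, real if $\beta=1$, and $1\le h^2\le N\eta$, we claim
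\begin{equation}\label{shift}
\mathbb P_z\big(|\langle v,Sv\rangle|>r\ \big|\ U\big)\le e^{-10h^2}
\quad\Longrightarrow\quad \|P_\eta SP_\eta\|\le Cr\,\frac{N\eta}{h^2}.
\end{equation}
To see this, take $y$ in the range of $P_\eta$ with $\|y\|=h/\eta$. Then $\|(z-M)y\|^2\le2h^2$. By the Cameron--Martin formula and Cauchy--Schwarz, each of $\xi\pm y$ violates the inequality $|\langle\cdot,S\,\cdot\rangle|\le r\|\cdot\|^2$ with probability at most $e^{2h^2-5h^2}$. So there is a value of $\xi$ with $\|\xi\|^2\le2CN/\eta$ for which $\xi$, $\xi+y$ and $\xi-y$ all satisfy it. The parallelogram identity gives $|\langle y,Sy\rangle|\le r(2\|\xi\|^2+\|y\|^2)$, which is Eq.~\eqref{shift}.

\begin{lemma}\label{eth}
Let $1/N\le r'\le r$. For a self-adjoint centred observable, $\|P_r\cT P_r\|\prec\sqrt r$. For any centred observable, $\|P_r\cT P_{r'}\|\prec\sqrt{Nrr'}$.
\end{lemma}

\begin{proof}
Both claims are trivial for $r\ge c$. By Lemma \ref{law}(a,c) and Markov's inequality, there is a constant $C'$ such that $\mathbb P_z(|\langle v,\cT v\rangle|>C'\sqrt\eta\,|\,U)\le e^{-10N\eta}$ with overwhelming probability. Equation \eqref{shift} with $h^2=N\eta$ gives $\|P_\eta\cT P_\eta\|\le C\sqrt\eta$. Since $a>0$ is arbitrary, the first claim follows.

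For $\beta=2$ the second claim follows by splitting $\cT$ into self-adjoint parts. For $\beta=1$ it remains to treat antisymmetric $T$, which has zero diagonal in the eigenbasis of $A$ or $B$. Sign invariance, Khintchine's inequality and the bound on eigenvector entries in SI-1 show that the matrix elements of $\cT$ between bulk eigenvectors are $O_\prec(\|T\|_{\rm HS}/N)=O_\prec(N^{-1/2})$. Sum their squares, using Eq.~\eqref{local}.
\end{proof}

\subsection{SI-3: The effect of the distant levels}

From now on $K$ and $n$ are as in Theorem \ref{eff}, and
\[
\eta=K^8/N,\qquad \eta_1=K^{44}/N,\qquad \eta_2=n/(N\rho).
\]
Let $\Pi$ be the projection on the eigenvectors of $M$ with labels $|k-i|\le n$. Put $\cO=UOU^*$ and
\[
\mathcal R=\cO\,\frac{1-\Pi}{E-M}\,\cO .
\]

\begin{lemma}\label{self}
There is a deterministic complex number $\mathfrak m$ such that $\|P_\eta(\mathcal R-\re\mathfrak m)P_\eta\|\prec K^{-3}$.
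\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{selfz}
\|P_\eta(\cO G(z')\cO-\mathfrak m)P_\eta\|\prec K^{-3}\qquad\text{for }|z'-E|\le N^{-1/2},\ \im z'\ge\eta_1 .
\end{equation}
Work under $\mathbb P_z$ with $z=E+\ii\eta$. By Lemma \ref{law}(a), events of overwhelming $\mathbb Q$-probability have overwhelming $\mathbb P_z$-probability. By Lemma \ref{law}(c), each form $\langle v,Tv\rangle$ or $\langle w,Tw\rangle$ with $T$ deterministic and bounded is therefore within $O_\prec(\sqrt\eta)$ of $\tau(\Sigma_1T)$ or $\tau(\Sigma_2T)$, respectively.

There are at least $cN\eta$ eigenvalues within $\eta$ of $E$. Hence $\|\xi\|^2\ge cN/\eta$ and $\|(z-M)v\|^2=\|\mathbf g\|^2/\|\xi\|^2\le C\eta$, with overwhelming probability. By Eq.~\eqref{res}, the residual $\Delta=(1-vv^*)Mv=\sigma_1v'-\sigma_2u$ has norm $O(\sqrt\eta)$, and $u=v'+O(\sqrt\eta)$.

Let $P^{(1)}$ and $P^{(2)}$ project on $\{v,u\}^\perp$ and $\{w,w'\}^\perp$. Let $G'$ and $G''$ be the resolvents at $z'$ of the compressions of $M$ to $v^\perp$ and $\{v,u\}^\perp$, extended by zero. By Lemma \ref{law}(b), under $\mathbb Q$ and given $(v,w,u)$, the second compression is a Haar free sum of compressions of $A$ and $B$. Equation \eqref{iso} therefore applies to $G''$, with error $O_\prec(K^{-11})$, for vectors $f_k,f_k'$ determined by $(v,w,u)$. By stability we may replace its subordination functions by $\omega_k(E)$. The two deterministic resolvents then become
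\begin{equation}\label{comp}
R_k-R_kW_k(W_k^*R_kW_k)^{-1}W_k^*R_k,\qquad W_1=(v,u),\quad W_2=(w,w').
\end{equation}
The $2\times2$ inverses are bounded, since $-\im R_k\ge c$.

With $f=P^{(1)}Mu=P^{(1)}A_1u-UP^{(2)}A_2w'$, Schur's formula reads
\[
G'=G''+\frac{(u+G''f)(u^*+f^*G'')}{z'-\langle u,Mu\rangle-\langle f,G''f\rangle}.
\]
The imaginary part of the denominator is at least $c\|P^{(1)}A_1u\|^2-o(1)$. Up to $o(1)$, the number $\sigma_1\|P^{(1)}A_1u\|$ is the distance from $A_1^2v$ to the span of $v$ and $A_1v$. This is at least $c$, by the concentration of the forms $\langle v,A_1^lv\rangle$ and by (H2). So the denominator is bounded away from zero.

Now let $y=\cO v=\langle w,Ow\rangle v+\langle w',Ow\rangle u+UP^{(2)}Ow$. In $\langle y,G'y\rangle$, insert Schur's formula and Eqs.~\eqref{iso} and \eqref{comp}, and replace $u$ by $v'=(A_1-a_1)v/\sigma_1$. The result is a fixed function of finitely many forms $\langle v,Tv\rangle$ and $\langle w,Tw\rangle$, which is Lipschitz near their deterministic values. Let $\mathfrak m$ be its value there, with $z'$ replaced by $E$. For small $\delta$ we obtain
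\[
\langle y,G'y\rangle=\mathfrak m+O_\prec(K^{-11}).
\]
The vector $\Delta$ is determined by $(v,w,u)$, so the same formulas give $\langle y,G'\Delta\rangle,\langle\Delta,G'y\rangle\prec\sqrt\eta$. Also $\langle v,y\rangle\prec\sqrt\eta$. A second use of Schur's formula gives
\[
G(z')=G'+\langle v,G(z')v\rangle\,(v+G'\Delta)(v^*+\Delta^*G'),
\]
so replacing $G'$ by $G(z')$ costs $O_\prec(\eta/\eta_1)$. Thus $\langle v,(\cO G(z')\cO-\mathfrak m)v\rangle\prec K^{-11}$. Apply Eq.~\eqref{shift} with $h=1$ to the real and imaginary parts of this matrix. This costs a factor $N\eta=K^8$ and proves Eq.~\eqref{selfz}. A polynomial net makes the bound simultaneous in $z'$.

It remains to pass to a sharp cutoff. Take a unit vector $\psi$ in the range of $P_\eta$, and let $\nu$ be the spectral measure of $M-E$ in the vector $\cO\psi$. By Lemma \ref{eth}, $\nu([-r,r])\prec r$ for $r\ge\eta$. By Eq.~\eqref{selfz}, the convolution of $\nu$ with the Poisson kernel of width $\eta_1$ has density $-\im\mathfrak m/\pi+O_\prec(K^{-3})$ on $|x|\le N^{-1/2}/2$. These two bounds show that the convolution changes the mass of an interval $I'\subset\{|x|\le N^{-1/2}/4\}$ by $O_\prec(\eta_1)$. Hence
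\begin{equation}\label{flat}
\nu(I')=-\frac{\im\mathfrak m}{\pi}|I'|+O_\prec\big(K^{-3}|I'|+\eta_1\big).
\end{equation}
By Eq.~\eqref{rigid}, the window of $\Pi$ ends at $E\pm\eta_2+O_\prec(1/N)$. Therefore
\[
\langle\psi,\mathcal R\psi\rangle-\re\langle\psi,\cO G(E+\ii\eta_2)\cO\psi\rangle
=\int\Big(\frac{x}{x^2+\eta_2^2}-\frac{1_{|x|>\eta_2}}{x}\Big)d\nu(x)+O_\prec\Big(\frac{\eta_1}{\eta_2}\Big).
\]
The integrand is odd, and it is $O(\eta_2^2/|x|^3)$ for $|x|>\eta_2$. The region $|x|>N^{-1/2}/4$ contributes $O_\prec(N\eta_2^2)$. On the rest, the constant density in Eq.~\eqref{flat} contributes zero, and integration by parts bounds the remainder by $O_\prec(K^{-3}+\eta_1/\eta_2)$. All bounds are uniform in $\psi$, and the lemma follows.
\end{proof}

\subsection{SI-4: Gaussian statistics inside the window}

Choose an ordered eigenbasis of $M$ uniformly at random. For a simple spectrum this means random signs or phases. Let $Y_n$ be the block of $\sqrt N\cO$ with labels $|k-i|\le n$ in this basis.

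\begin{lemma}\label{gauss}
On an extended probability space there is a standard Gaussian matrix $Z$, independent of $d$, such that $\E\|Y_n-\sqrt\V Z\|\le n^CN^{-1/4}$.
\end{lemma}

We construct a flow on the group that translates $Y_n$ while the levels of the window stay fixed, and then use Stein's method \cite{Stein}. The Jacobian comes from a Kac--Rice formula for invariant subspaces; see \cite{Fyo} and references therein for its use with single eigenvectors.

\begin{proof}
\emph{Step 1: an isolated window.} By Eq.~\eqref{rigid}, with overwhelming probability one of the $n$ gaps following the label $i+n$ exceeds $2c/N$, and so does one of the $n$ gaps preceding $i-n$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, zero below $c$ and one above $2c$. Scan these gaps outwards on each side, stopping at a gap of length $x$ with probability $\varphi(Nx)$. Let $\chi_\cJ$ be the probability of obtaining the interval of labels $\cJ$.

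The $\chi_\cJ$ are at most $n^2$ Lipschitz functions of the spectrum. They sum to one with overwhelming probability. Each vanishes unless both gaps bounding $\cJ$ are at least $c/N$. Fix $\cJ$, of size $m\le4n+1$.

\emph{Step 2: the vector field.} Consider all pairs $(U,V)$, where $V$ is an $N\times m$ isometry. Put $V_1=V$, $V_2=U^*V$, and
\[
a_k=V_k^*A_kV_k,\qquad \Delta_k=A_kV_k-V_ka_k,\qquad S_k=\Delta_k^*\Delta_k .
\]
Then
\[
\Lambda:=V^*(M-E)V=a_1-a_2,\qquad \Delta:=(1-VV^*)MV=\Delta_1-U\Delta_2 .
\]
Let $Y=\sqrt NV_2^*OV_2$. With $\alpha_1,\alpha_2$ from Eq.~\eqref{alpha}, define
\[
O_1=\big(\alpha_0|e_1|^2+2\re(\alpha_1\bar e_1e_2)\big)(A_1),\qquad
O_2=O+\big(2\re(\alpha_2e_1\bar e_2)\big)(A_2),
\]
and let $q_k(p)=\tau(\Sigma_kp(A_k)\Sigma_kO_k)$ for polynomials $p$ of degree at most two. Choose the real number $\alpha_0=O(1)$ so that $q_1(|e_2|^2)=0$. Equations \eqref{ortho} and \eqref{alpha} give
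\begin{equation}\label{q}
q_k(|e_2|^2)=0,\qquad q_k(\bar e_1e_2)=\bar\alpha_1+\alpha_2\quad(k=1,2),\qquad q_1(|e_1|^2)=\alpha_0 .
\end{equation}
The polynomials $|e_2|^2$, $\bar e_1e_2$ and $e_1\bar e_2$ are linearly independent, as one sees by evaluating them at the root of $e_2$ and at its conjugate. Hence $q_1=q_2$.

Fix a self-adjoint $m\times m$ matrix $\Xi$ with $\|\Xi\|\le1$. For self-adjoint matrices $\Gamma_0,\Gamma_1,\Gamma_2$, set
\[
V_1'=\Sigma_1O_1V_1\Xi+\sum_{l=0}^2\Sigma_1A_1^lV_1\Gamma_l,\qquad V_2'=\Sigma_2O_2V_2\Xi,\qquad
\nu_k=\tfrac12(V_k^*V_k'+V_k'^*V_k).
\]
Then $\LL V_k=V_k'-V_k\nu_k$ defines a vector field on pairs of isometries. Let $\varrho_k$ be the self-adjoint solution of $\LL S_k=\varrho_kS_k+S_k\varrho_k$. We choose the $\Gamma_l$, as functions of $(V_1,V_2)$, by the linear equations
\begin{equation}\label{constraints}
\nu_1=\nu_2=:\nu,\qquad \LL a_1=\LL a_2,\qquad \varrho_1=\varrho_2=:\varrho .
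\end{equation}
Their coefficients depend smoothly on finitely many compressions $V_k^*TV_k$, with $T$ deterministic and bounded.

Suppose that each compression is replaced by the scalar $\tau(\Sigma_kT)$. Then $a_k=a_*$ and $S_k=\sigma_*^2$. The equations now say that, for $l=0,1,2$, the derivative of $V_k^*A_k^lV_k$ in the direction $V_k'$ does not depend on $k$. Since $q_1=q_2$, they reduce to $\sum_{l'}\tau(\Sigma_1^2A_1^{l+l'})\Gamma_{l'}=0$. This $3\times3$ matrix is uniformly positive by (H2). So Eq.~\eqref{constraints} has a unique smooth solution whenever the compressions are within a small constant of their scalar values, and $\|\Gamma_l\|$ is at most $C$ times their largest deviation. Let $\chi'$ be a smooth function of the sum of the squared Hilbert--Schmidt deviations, equal to one near zero and supported in this domain. Put $\chi=\chi_\cJ\chi'$.

To move $U$ as well, let $W=(V_k,\Delta_k)$ and $W'=(\LL V_k,\LL\Delta_k-\Delta_k\varrho)$. The relations $V_k^*V_k=1$ and $V_k^*\Delta_k=0$ and the definition of $\varrho$ show that $W^*W'$ is skew-adjoint. With $W^+=(W^*W)^{-1}W^*$, the matrix
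\[
\Omega_k=W'W^+-(W'W^+)^*+(W^+)^*W'^*WW^+
\]
is therefore skew-adjoint and satisfies $\Omega_kW=W'$. Set $\LL U=\Omega_1U-U\Omega_2$. This preserves the relation $V_1=UV_2$, and
\begin{equation}\label{flow}
\LL\Lambda=0,\qquad \LL\Delta=\Omega_1\Delta+\Delta\varrho,\qquad
\LL M=[\Omega_1,M]-[\Omega_1,A]-U[\Omega_2,B]U^* .
\end{equation}

\emph{Step 3: integration by parts.} Let $\E$ refer to Haar $U$ and a uniform orthonormal frame $V$ of the spectral subspace with labels $\cJ$. Put $\mathcal D=\prod_{j\in\cJ,\,k\notin\cJ}|\lambda_j-\lambda_k|^\beta$. For $\Phi=\chi f(\Lambda,Y)$ with $f$ smooth, we claim
\begin{equation}\label{ibp}
\E\Big[\LL\Phi+\Phi\big(\dv\LL-\beta(N-m)\tr\varrho+\LL\log\mathcal D\big)\Big]=0 .
\end{equation}
Here $\dv$ refers to the product of the invariant measures of $U$ and $V$. It equals the divergence in the variables $(V_1,V_2)$, because the flow maps the fibres $\{U:UV_2=V_1\}$ to each other by left and right multiplications.

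To prove the claim, fix $U$ and regard $\Delta$ as a section over the Grassmannian. At the spectral subspace it has a nondegenerate zero, with derivative $X\mapsto(M-E)X-X\Lambda$ on matrices whose columns are orthogonal to $V$. The real Jacobian is $\mathcal D$. Extend $\Phi$ and $\mathcal D$ to a small neighbourhood of these zeros, with $\Phi$ compactly supported there, and let
\[
\delta_h=h^{-\beta m(N-m)}\exp\big(-\|\Delta\|_{\rm HS}^2/2h^2\big).
\]
The divergence of $\Phi\mathcal D\delta_h\LL$ integrates to zero. As $h\to0$, the measure $\mathcal D\delta_h\,dU\,dV$ on this neighbourhood tends to a constant multiple of the law defining $\E$. By Eq.~\eqref{flow}, $\LL\delta_h=-h^{-2}\tr(\Delta^*\Delta\varrho)\,\delta_h$, and the Gaussian average of the prefactor is $-\beta(N-m)\tr\varrho$. This proves Eq.~\eqref{ibp}. Since $\Lambda$ is conserved, the identity also holds conditionally on $\Lambda$. So $f$ need only be measurable in $\Lambda$.

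\emph{Step 4: evaluation of the terms.} On the support of $\chi$ all terms are polynomially bounded in $N$, so we may work on events of overwhelming probability. By Lemma \ref{eth} and Eq.~\eqref{rigid},
\begin{equation}\label{small}
\|V_k^*TV_k-\tau(\Sigma_kT)\|+\|\Gamma_l\|\prec nN^{-1/2},\qquad \|\Lambda\|\prec n/N .
\end{equation}
In particular $\chi'$ is locally equal to one.

Each $\Omega_k$ is a sum of boundedly many terms $TV_k\Gamma V_k^*T'$, with $T,T'$ deterministic and bounded and $\|\Gamma\|\le C$. Let $v_l$ be an eigenvector with $l\notin\cJ$. Since $v_l^*V=0$, Eq.~\eqref{flow} gives $|\langle v_l,(\LL M)v_l\rangle|\le C\sum_\cT\|v_l^*\cT V\|^2$, where the sum runs over boundedly many centred observables. By Lemma \ref{eth}, these quantities sum to $O_\prec(n^Cr)$ over $|\lambda_l-E|\le r$, for every $r\ge1/N$. The gaps bounding $\cJ$ are at least $c/N$, and the levels in $\cJ$ do not move. A dyadic sum gives
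\begin{equation}\label{err}
|\LL\log\mathcal D|+|\LL\chi|\prec n^C .
\end{equation}

The remaining terms in Eq.~\eqref{ibp} are of order $N$ before cancellation. For fixed $T$ and $\Gamma$, the linear map $V\mapsto TV\Gamma$ has real trace $\beta\re(\tr T\tr\Gamma)$. Differentiating the $O(m^2)$ entries of $\nu$ and $\Gamma_l$, and removing the $O(m^2)$ normal directions, contributes $O(n^C)$. Hence
\begin{equation}\label{div}
\frac{\dv\LL}{\beta N}=\sum_k\tau(\Sigma_kO_k)\tr\Xi+\sum_l\tau(\Sigma_1A_1^l)\tr\Gamma_l-2\tr\nu+O(n^C/N).
\end{equation}
Let $Q$ be the $2m\times2m$ matrix with blocks $Q_{jl}=V_1^*(\bar e_je_l)(A_1)V_1$, and let $Q'$ be its derivative in the direction $V_1'$. On isometries, $\det Q$ is a constant multiple of $\det S_1$. Therefore
\begin{equation}\label{trrho}
\tr\varrho+2\tr\nu=\tfrac12\tr(Q^{-1}Q')=\tfrac12\tr Q'-\tfrac12\tr\big((Q-1)Q'\big)+O_\prec(n^C/N),
\end{equation}
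where we used Eqs.~\eqref{ortho} and \eqref{small}.

On a spectral subspace $\Delta=0$, so $S_1=S_2$, while $a_1-a_2=\Lambda$. By Eq.~\eqref{constraints}, computing $Q$ and $Q'$ from $(A_2,V_2,V_2')$ instead changes them only by $O(\|\Lambda\|)$. We use the first version for the block $11$ and the second for the block $22$. Since $|e_k(A_k)|^2\Sigma_k=1$,
\[
\tfrac12\tr Q'=\sum_k\tr(V_k^*O_kV_k\Xi)+\sum_l\tr(V_1^*A_1^lV_1\Gamma_l)+O_\prec(n^C/N).
\]
By Eq.~\eqref{small}, $\frac12Q'_{jl}=q_1(\bar e_je_l)\Xi+O_\prec(nN^{-1/2})$. With Eq.~\eqref{q} this gives, up to $O_\prec(n^C/N)$,
\begin{align*}
\tfrac12\tr\big((Q-1)Q'\big)&=\tr\Big[\big(\alpha_0(Q_{11}-1)+(\alpha_1+\bar\alpha_2)Q_{12}+(\bar\alpha_1+\alpha_2)Q_{21}\big)\Xi\Big]\\
&=\sum_k\tr\big[(V_k^*O_kV_k-\tau(\Sigma_kO_k))\Xi\big]-\tr(V_2^*OV_2\Xi).
\end{align*}
The last line is the definition of $O_1$ and $O_2$. Insert these two formulas in Eqs.~\eqref{div} and \eqref{trrho}. The terms containing $\Gamma_l$ combine into products of two small quantities from Eq.~\eqref{small}. The terms containing $O_1$ and $O_2$ cancel. We are left with
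\begin{equation}\label{score}
\dv\LL-\beta(N-m)\tr\varrho=-\beta\sqrt N\tr(Y\Xi)+O_\prec(n^C).
\end{equation}
Finally $\tau(\Sigma_2O\Sigma_2O_2)=\V$, so Eq.~\eqref{small} gives
\begin{equation}\label{LY}
\LL Y=2\sqrt N\,\V\,\Xi+O_\prec(n^C).
\end{equation}

\emph{Step 5: the coupling.} If $f$ and its gradient in $Y$ are bounded by one, Eqs.~\eqref{ibp}, \eqref{err}, \eqref{score} and \eqref{LY} give
\[
\Big|\E\,\chi\Big[\tr(Y\Xi)f-\frac{2\V}\beta\,\partial_\Xi f\Big]\Big|\le n^CN^{-1/2}.
\]
For an independent standard Gaussian $Z$ of size $m$, the matrix $\sqrt\V Z$ satisfies this identity exactly. Differentiate $\E\,\chi f(\Lambda,Y\cos\vartheta+\sqrt\V Z\sin\vartheta)$ in $\vartheta$, and apply the two identities to the first derivatives of $f$, with $\Xi$ running over an orthonormal basis. The main terms cancel. So the values at $\vartheta=0$ and $\pi/2$ differ by at most $n^CN^{-1/2}$ times a bound on the first two derivatives of $f$. Smoothing at scale $N^{-1/4}$ gives
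\[
\big|\E\,\chi\,[f(\Lambda,Y)-f(\Lambda,\sqrt\V Z)]\big|\le n^CN^{-1/4}
\]
whenever $f$ is $1$-Lipschitz in $Y$.

The vector $d$ is a function of $\Lambda$. The matrix $Y_n$ is obtained by conjugating $Y$ with a uniformly chosen matrix that diagonalizes $\Lambda$ in increasing order, and extracting a block. Applied to $Z$, this operation gives a standard Gaussian matrix independent of $(U,V)$. Summing over $\cJ$, we obtain $|\E f(d,Y_n)-\E f(d,\sqrt\V Z)|\le n^CN^{-1/4}$ for all $f$ that are measurable in $d$, $1$-Lipschitz in the matrix and normalized by $f(d,0)=0$. Kantorovich duality, applied conditionally on $d$, proves the lemma.
\end{proof}

\subsection{SI-5: Proof of Theorem \ref{eff}}

Let $|j|\le K$ and $|t|\le CK/\sqrt N$. Let $\cO'$ be the centred observable associated with $U\ddot B(0)U^*$, and put $\cO_t=\cO+t\cO'/2$. By (H1),
\begin{equation}\label{taylor}
M(t)=M+t\cO_t+Ft+\tfrac12\tau(\Sigma_2\ddot B(0))\,t^2+O(|t|^3).
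\end{equation}
Let $\Upsilon_r=(|M-E|+r)^{-1/2}$. Decompose the spectrum into dyadic shells around $E$ and apply the first part of Lemma \ref{eth}. For $\cT=\cO$ or $\cO'$ and $r\ge1/N$, this gives
\begin{equation}\label{form}
\|\Upsilon_r\cT\Upsilon_r\|\prec r^{-1/2},\qquad \|\Upsilon_r\cT P_{2r}\|\prec1 .
\end{equation}
All estimates below follow deterministically from these bounds, Eq.~\eqref{rigid} and Lemmas \ref{eth}--\ref{gauss}. They therefore hold simultaneously in $j$ and $t$.

We switch on gradually the coupling between the window and its complement. With $\Pi^\perp=1-\Pi$ and $0\le\vartheta\le1$, set
\[
M_\vartheta=M+t\big(\Pi\cO_t\Pi+\Pi^\perp\cO_t\Pi^\perp\big)+\vartheta t\big(\Pi\cO_t\Pi^\perp+\Pi^\perp\cO_t\Pi\big).
\]
Since $\Pi$ commutes with $M$, Eq.~\eqref{form} gives
\[
\kappa:=\sup_{t,\vartheta}\|\Upsilon_\eta(M_\vartheta-M)\Upsilon_\eta\|\prec K^{-3}.
\]
Thus $M_\vartheta$ lies between $M\pm\kappa(|M-E|+\eta)$. By the min-max principle and Eq.~\eqref{rigid}, the eigenvalue $x=\lambda_{i+j}(M_\vartheta)$ satisfies $|x-E|\le\eta/2$. For the same reason, the eigenvalues of the block $\Pi^\perp M_0\Pi^\perp$ stay at distance at least $\eta_2/2$ from $E$, each on its original side. Hence
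\begin{equation}\label{start}
\lambda_{i+j}(M_0)=\eig_j\big(\Pi(M+t\cO_t)\Pi\big),
\end{equation}
where the last matrix acts on the range of $\Pi$.

Let $\psi$ be a unit eigenvector of $M_\vartheta$ for $x$. From $(x-M)\psi=(M_\vartheta-M)\psi$ we get
\[
\|\Upsilon_\eta^{-1}(1-P_\eta)\psi\|\le C\kappa\,\|\Upsilon_\eta^{-1}\psi\|
\le C\kappa\big(\|\Upsilon_\eta^{-1}(1-P_\eta)\psi\|+\sqrt{2\eta}\big).
\]
It follows that $\|(1-P_\eta)\psi\|\prec K^{-3}$.

Solve the eigenvalue equation for $\Pi^\perp\psi$ and use first-order perturbation theory. For almost every $\vartheta$ and a suitable choice of $\psi$,
\[
\frac{dx}{d\vartheta}=2\vartheta t^2\Big\langle\psi,\ \Pi\cO_t\Pi^\perp\big(x-\Pi^\perp M_0\Pi^\perp\big)^{-1}\Pi^\perp\cO_t\Pi\,\psi\Big\rangle ,
\]
where the inverse acts on the range of $\Pi^\perp$. Expand it around $(E-M)^{-1}$ and use Eq.~\eqref{form} with $r=\eta_2$. The operator in the last formula is then
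\[
\Pi\mathcal R\Pi+O_\prec\big(\eta/\eta_2+|t|/\sqrt{\eta_2}\big),\qquad\text{and}\quad\|\Pi\mathcal R\Pi\|\prec1 .
\]
The localization of $\psi$ and Lemma \ref{self} now give $dx/d\vartheta=2\vartheta t^2(\re\mathfrak m+O_\prec(K^{-3}))$.

Integrate in $\vartheta$, and use Eqs.~\eqref{taylor} and \eqref{start} together with $\|\Pi\cO'\Pi\|\prec\sqrt{\eta_2}$. We obtain
\begin{equation}\label{reduced}
\lambda_{i+j}(t)=\eig_j\big(\Pi(M+t\cO)\Pi\big)+Ft+\Big(\re\mathfrak m+\tfrac12\tau(\Sigma_2\ddot B(0))\Big)t^2+O_\prec\Big(\frac1{NK}\Big).
\end{equation}
Since $F$ has bounded second derivatives and $\lambda_i(0)-E\prec1/N$,
\[
\gamma(t)=\lambda_i(0)+Ft+\tfrac12(\partial_tF+F\partial_xF)\,t^2+O_\prec\big(|t|/N+|t|^3\big),
\]
with all coefficients evaluated at $(E,0)$. Subtract this from Eq.~\eqref{reduced} and multiply by $N\rho$. For a deterministic number $b_N$,
\[
x_j(s)=\eig_j\big(\diag d+sY_n/\sqrt\V\big)+b_Ns^2+O_\prec(1/K).
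\]
For small $\delta$, Lemma \ref{gauss} gives $\|Y_n/\sqrt\V-Z\|\le N^{-1/5}$ with probability tending to one. Weyl's inequality then proves Eq.~\eqref{effeq}.

The bound on $d_j-j$ is Eq.~\eqref{rigid}. For the last assertion, apply Eq.~\eqref{rigid} and Lemma \ref{eth} at an arbitrary time $t$ in our range. Every unit eigenvector $v$ for $\lambda_i(t)$ satisfies
\[
\langle v,U\dot B(t)U^*v\rangle=F(\lambda_i(t),t)+O_\prec(N^{-1/2}).
\]
For almost every $t$, the velocity $\dot\lambda_i(t)$ is such a matrix element, and it is always bounded. By Fubini's theorem, the time integral of $|\dot\lambda_i-F(\lambda_i,t)|$ over our range is $O_\prec(K/N)$. Gr\"onwall's lemma gives $\lambda_i(t)-\gamma(t)\prec K/N$, and hence $x_0(K)\prec K$. \qed

\end{document}
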